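# Sampling Can Be Faster Than Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling is known to beat optimization on some nonconvex landscapes, while on convex ones optimization is usually taken to be the easier task. We show that noisy gradients reverse this order, and we determine by how much. Let $U$ be smooth and $m$-strongly convex on $\mathbb R^d$, and let the gradient noise have an unknown, state-dependent law with variance at most $\sigma^2$ in each direction. Put $\nu=\sigma^2/m$ and suppose that $\nu$ is at least the condition number. Minimizing $U$ to accuracy $\epsilon$ takes $\widetilde\Theta(\nu d/\epsilon)$ queries. We prove that, for light-tailed noise, sampling from $e^{-U}$ to total variation error $\epsilon$ takes $\widetilde\Theta(\nu+\sqrt{\nu d})$ queries. When $\nu\ge d$, the dimension enters only through logarithms. With no tail assumption, sampling to fixed accuracy takes $\widetilde\Theta(\nu\sqrt d)$ queries. The algorithm never estimates the noise covariance, needs no warm start, and extends to nonconvex targets that satisfy a log-Sobolev inequality.

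---

A statistical model with negative log posterior $U$ can be fitted by minimizing $U$ or by sampling from $p^*\propto e^{-U}$. Ma, Chen, Jin, Flammarion and Jordan [1] showed that the second task can be exponentially cheaper than the first, and later work refined the comparison [2–4]. Their example hides the minimum in a small nonconvex well that a sampler can ignore. For convex $U$ they took optimization to be the more efficient method, and they asked for lower bounds on sampling that capture the dependence on dimension.

We study the convex case in the oracle model of large-scale learning, where each query returns an unbiased estimate of the gradient. The cost of optimization in this model is classical: it is proportional to the total variance of the noise, summed over all coordinates [5–7]. The cost of sampling is less well understood. Stochastic gradient Langevin methods [8, 9] are biased, and the bias can be reduced by modeling the noise covariance or by exploiting the central limit effect [10, 11]. Chen, Chewi, Daskalakis and Rakhlin [12] obtained polylogarithmic dependence on $1/\epsilon$ for light-tailed noise, which separates the two tasks in the accuracy parameter. Ou and Wang [13] found the optimal rate under bounded variance in fixed dimension. To our knowledge, the bounds in these last two works also charge for the total variance, and the optimal dependence on noise and dimension was open.

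We find that sampling pays for the variance in the *worst single direction*, and otherwise only for the *square root* of the total. When $\nu=\sigma^2/m$ is at least the condition number, the minimax query complexities are as follows.

| Noise with covariance $\preceq\sigma^2I$ | Sampling | Optimization |
|---|---|---|
| norm at most $\sigma\sqrt d$ | $\widetilde\Theta(\nu+\sqrt{\nu d})$, for every $\epsilon\le 1/20$ | $\widetilde\Theta(\nu d/\epsilon)$ |
| no further assumption | $\widetilde\Theta(\nu\sqrt d)$, for fixed $\epsilon\le 1/20$ | $\widetilde\Theta(\nu d/\epsilon)$ |

The sampling column, with both its upper and lower bounds, is our contribution. The sampler lets each noisy gradient act on a momentum through an elastic collision, so that the noise brings its own friction. The main difficulty is that this friction may vary discontinuously with position, which obstructs coupling arguments. We control it through the entropy that the collisions dissipate.

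## 1 Fast Convergence of MCMC with Noisy Gradients

Let $mI\preceq\nabla^2U\preceq LI$, $\kappa=L/m$, and $\|\nabla U(0)\|\le D_0$. A query at $x$ returns $g(x)=\nabla U(x)+\zeta$, where
$$\mathbb E\zeta=0,\qquad \mathbb E\zeta\zeta^\top\preceq\sigma^2I,\qquad \|\zeta\|\le B.\tag{1}$$
The law of $\zeta$ is unknown and may depend on $x$ in any measurable way. Appendix A gives the details. We write $\gamma=\mathcal N(0,I_d)$ and $\mathrm{KL}(q)=\mathrm{KL}(q\,\|\,p^*)$.

The sampler starts from $\mathcal N(0,I_d/L)$ and repeats the following round, whose parameters are $h,K,\ell,\delta$.

> **Algorithm 1 (one round, from $x_0$).**
>
> 1. Draw $u_0\sim\gamma$.
> 2. For $k=1,\dots,K$, set $y_k=x_{k-1}+hu_{k-1}$, then $u_k=\mathrm{Kick}(y_k,u_{k-1})$, then $x_k=y_k+hu_k$.
> 3. Draw $t$ uniformly from $[0,2hK]$ and write $t=2hk+s$ with $|s|\le h$. Return $\mathrm{Restore}(x_k+su_k,s)$.
>
> **Kick$(y,u)$.** Query $\hat g=g(y)$, set $z=-u$, and draw $v\sim\gamma$. Follow $\dot z=v$, $\dot v=-z-h\hat g$ for time $\pi$. At each event of a Poisson process of rate $\ell$, draw $\xi\sim\mathcal N(0,1)$ and set
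> $$a=h\big(g(y+hz)-\hat g\big),\qquad S=\langle a,v\rangle+\xi .$$
> If $0<S\le\ell$, then with probability $S/\ell$ replace $v$ by $v-2Sa/(1+\|a\|^2)$. Return the final $z$.
>
> **Restore$(Y,s)$.** Draw $\omega\sim\gamma$, $J\sim\mathrm{Poisson}(2\delta)$, and $\tau_1,\dots,\tau_J$ uniform on $[0,1]$. Let $W_i$ be $s\langle g(Y+\tau_is\omega),\omega\rangle$ clipped to $[-\delta,\delta]$. With probability $\prod_{i\le J}(\delta-W_i)/(2\delta)$ return $Y+s\omega$. Otherwise repeat.

The flow inside a kick is a rotation, so each query costs $O(d)$ arithmetic operations.

**Theorem 1.** *Assume (1), and let $\epsilon\in(0,1)$ and $\Gamma=\big(2+d+\kappa+(\sigma^2+B^2+D_0^2)/m\big)/\epsilon$. Repeating Algorithm 1 gives a point whose law is within $\epsilon$ of $p^*$ in total variation, using at most*
$$O\left(\Big(\kappa+\sqrt{\kappa d}+\frac{\sigma^2}{m}+\frac{B}{\sqrt m}\Big)\ln^6\Gamma\right)$$
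*queries. In particular, if $B=\sigma\sqrt d$ and $\nu\ge\kappa$, the cost is $\widetilde O(\nu+\sqrt{\nu d})$.*

**Theorem 2.** *Assume only $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top\preceq\sigma^2I$. For every fixed $\epsilon>0$, one can sample from $p^*$ to total variation error $\epsilon$ with $\widetilde O(\kappa+\sqrt{\kappa d}+\nu\sqrt d)$ queries.*

The algorithm builds on several earlier ones. Reflections driven by unbiased gradient estimates preserve the target in the bouncy particle sampler [14, 15], and the boomerang sampler [16] combines them with a harmonic flow. Alternating a Gaussian reflection with a conditional half-turn follows the proximal bouncy particle sampler [17], which uses exact gradients and a warm start. Restore is a Poisson rejection step of the kind used in [12]. We add the extra coordinate $\xi$, which makes a collision gentle when $a$ is small. The friction produced by the noise is then governed by the operator norm of its covariance.

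The proof of Theorem 1 has two parts. Put $\Lambda=L+\sigma^2$ and $G^2=Ld+B^2$. For $\delta$ below a universal constant and $\ell\ge100$, choose
$$h=\delta^2\min\Big\{\frac{\sqrt m}{\ell^3\Lambda},\frac1{\ell G}\Big\},\qquad K=\Big\lceil\frac1{\delta h\sqrt m}\Big\rceil,\tag{2}$$
and require $\ell$ to be large enough that $e^{-\ell}\le h^2\Lambda$. Let $\mathcal K$ be the Markov kernel of one round. The first part shows that a round contracts relative entropy up to a small additive error, from any initial law.

**Proposition 1.** *Assume (1), with $\mathbb E\zeta=0$ relaxed to $\|\mathbb E\zeta\|\le\beta:=\delta^2\sqrt m$. For every law $q$,*
$$\mathrm{KL}(q\mathcal K)\le\tfrac34\,\mathrm{KL}(q)+C\sqrt\delta .$$

To prove it, we differentiate twice the squared Wasserstein distance to $p^*$ along the polygonal path through the points $y_k$. This shows that a fixed fraction of the entropy must be lost from the position. Using the optimal transport map in this way is an idea from Lu's analysis of underdamped Langevin dynamics [18]. The new step is to bound the error in the mean force by the entropy dissipated in the collisions. That bound involves the noise only through its variance along the transport direction, so $\sigma^2$ replaces the total variance.

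The second part shows that a round almost exactly preserves the target.

**Proposition 2.** *Under (1), $\|p^*\mathcal K-p^*\|_{\rm TV}\le CKe^{-\ell/8}$.*

Both propositions are proved in Appendix B. Together they turn constant accuracy into high accuracy.

*Proof of Theorem 1.* Fix $\delta$ so that the additive term in Proposition 1 is at most $1/64$, and take $\ell$ to be a large multiple of $\ln\Gamma$. The log-Sobolev inequality for $p^*$ bounds the initial divergence by
$$\frac1{2m}\mathbb E\|\nabla U(x)-Lx\|^2\le C(D_0^2+Ld)/m\le C\Gamma^2 .$$
By Proposition 1, every iterate $q$ has $\mathrm{KL}(q)\le C\Gamma^2$.

Suppose that $\tau=\|q-p^*\|_{\rm TV}\ge\epsilon/4$. Write $q-p^*=\tau(q_+-q_-)$, with probability measures $q_+\le q/\tau$ and $q_-\le p^*/\tau$. Fact (F3) of Appendix A gives $\mathrm{KL}(q_\pm)\le C\Gamma^3$. After $n=O(\ln\Gamma)$ rounds both divergences are at most $1/8$. Pinsker's inequality then puts both laws within $1/4$ of $p^*$, so $\|q\mathcal K^n-p^*\mathcal K^n\|_{\rm TV}\le\tau/2$. Proposition 2 now gives, for every value of $\tau$,
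$$\|q\mathcal K^n-p^*\|_{\rm TV}\le\max\{\tau/2,\epsilon/4\}+\epsilon/8 .$$
After $\lceil\log_2(4/\epsilon)\rceil$ blocks of $n$ rounds, the error is at most $\epsilon/2$.

A kick uses $1+\mathrm{Poisson}(\pi\ell)$ queries. The cost of Restore has a uniformly exponential tail, since a trial with $J=0$ always accepts. The total cost is therefore $O(K\ell^3)$ except with probability $\epsilon/2$, and we stop if this budget is exceeded. Finally, $K=O(\ell^3\Lambda/m+\ell G/\sqrt m)$. ∎

Theorem 1 also covers noise that is $\sigma$-sub-Gaussian in every direction. Condition the noise on $\|\zeta\|\le B=C\sigma\sqrt{d+\ln\Gamma}$, and restore its zero mean by adding an atom of norm $B$ and tiny mass. The resulting oracle satisfies (1) with $2\sigma^2$ in place of $\sigma^2$. Each reply changes by at most $\Gamma^{-C'}$ in total variation, where $C'$ can be made any constant.

## 2 Dependence on Dimension for Optimization and for Sampling

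The next theorem shows that optimization cannot match these rates and that no sampler can substantially improve them. It holds for all randomized adaptive algorithms, with unlimited computation between queries.

**Theorem 3 (Lower bounds).** *Let $\sigma^2\ge m$ and $\sigma\le B\le\sigma\sqrt d$. The following hold already for $U(x)=\frac m2\|x-\mu\|^2$ with unknown $\mu$ satisfying $m\|\mu\|^2\le d$.*

*(a) Under (1), for $\epsilon\le\lfloor B^2/\sigma^2\rfloor/200$, achieving $\mathbb EU(X)-\min U\le\epsilon$ requires $\Omega(B^2/(m\epsilon))$ queries.*

*(b) Under (1), sampling to total variation error $1/20$ requires $\Omega(\sigma^2/m+B/\sqrt m)$ queries.*

*(c) Without the bound on $\|\zeta\|$, sampling to error $1/20$ requires $\Omega(\nu\sqrt{d/\ln 2d})$ queries.*

Part (a) is classical [5, 6], and stochastic gradient methods attain it up to an additive $\widetilde O(\kappa)$ [7]. Parts (b) and (c), with Theorems 1 and 2, give the rest of the table.

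In part (b), both the noise and $\mu$ lie in a hidden subspace. The error in estimating $\mu$ gives the output excess variance in that subspace. After $n$ queries, an algorithm can offset the excess only along the $n$ directions it has seen. For $m=1$, the excess has order $B^2/n$ and the offset is at most $n$. They balance at $n\asymp B$.

**Why Doesn't the Sampler Locate the Minimizer?** A sample from the quadratic target has $U-\min U\approx d/2$. An optimizer must remove its estimation error, whereas a sampler may use that error as part of the randomness it has to produce. The two tasks can also be compared at the same scale of energy. By part (a) with $B=\sigma\sqrt d$, finding a point with expected excess $d/200$ already costs $\Omega(\nu)$ queries. When $\nu\ge\max\{d,\kappa\}$, a nearly exact sample costs the same, up to logarithms.

## 3 Gibbs Posteriors and Locally Nonconvex Targets: Sampling versus Optimization

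Consider logistic regression with labels $b\in\{\pm1\}$ and features satisfying $\mathbb EAA^\top\preceq I$ and $\|A\|\le\sqrt d$. For $N\ge1$ and a fixed $\lambda\in(0,1]$, the regularized Gibbs posterior has potential
$$U(x)=N\Big(\mathbb E\ln\big(1+e^{-b\langle A,x\rangle}\big)+\frac\lambda2\|x\|^2\Big).$$
The expectation may be over a dataset or over an unknown population. One random example gives an oracle with $m=\lambda N$, $L\le2N$, $\sigma=N$ and $B=2N\sqrt d$.

Theorem 1 then uses $\widetilde O(N+\sqrt{Nd})$ examples. For $N\ge d$, a nearly exact draw from the *population* Gibbs posterior therefore needs only $\widetilde O(N)$ observations. In the worst case over problems with these parameters, minimizing $U$ to constant accuracy needs $\Omega(Nd)$.

The dependence on the worst-direction variance also survives the loss of convexity.

**Corollary 1.** *Let $-LI\preceq\nabla^2U\preceq LI$ and $\|\nabla U(0)\|\le D_0$, and let $p^*$ have log-Sobolev constant $\rho_U$. Under (1), one can sample to total variation error $\epsilon$ with*
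$$\widetilde O\Big(\frac{L\sqrt d+B\sqrt L+\sigma^2}{\rho_U}\Big)$$
*queries, with polylogarithmic dependence on $1/\epsilon$.*

For the potentials studied in [1], which are $m$-strongly convex outside a ball of radius $R$, that paper gives $\rho_U\ge\frac m2e^{-16LR^2}$. Take $L,m,R$ and $\sigma\ge\sqrt m$ fixed, and $B=\sigma\sqrt d$. This whole class can be sampled with $\widetilde O(\sqrt d)$ noisy gradients, while minimizing even its quadratic members takes $\Omega(d)$.

## 4 Discussion

Nonconvexity is not needed for sampling to be faster than optimization. With noisy gradients the advantage is present throughout the smooth strongly convex class. For light tails and $\nu\ge\kappa$, the ratio of the two minimax complexities at fixed accuracy is $\min\{d,\sqrt{\nu d}\}$, up to logarithms.

Our bounds match only when the noise dominates. With exact gradients and condition number two, $d^{o(1)}$ queries suffice at constant accuracy [19], although polylogarithmically many do not [20]. The term $\sqrt{\kappa d}$ is therefore not optimal for very small noise. We have also not determined the dependence on $\epsilon$ in Theorem 2, or on $L/\rho_U$ in Corollary 1. Finally, the lower bounds concern oracles with fresh noise, and do not apply to methods that evaluate the same data point at two locations.

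---

## Appendix A Assumptions on the Objective Function and the Oracle

1. $U\in C^2(\mathbb R^d)$ and $\|\nabla U(0)\|\le D_0$. Except in Corollary 1, $mI\preceq\nabla^2U\preceq LI$.
2. The oracle is a Markov kernel. Given the query point, its reply is independent of everything that came before.
3. The algorithm knows the numerical bounds and learns about $U$ only through queries.

Throughout, $C,c$ are positive universal constants, and $\|\cdot\|_2$ denotes the $L^2$ norm of a random variable. We put $\mathrm{Ent}(q)=\int q\ln q$ and use four standard facts.

**(F1)** $\mathbb E_qf\le\mathrm{KL}(q\|p)+\ln\mathbb E_pe^f$.

**(F2)** Talagrand's inequality [21, 22] gives $W_2^2(q,p^*)\le2\,\mathrm{KL}(q)/m$. We also use its conditional Gaussian form. If $I=\mathbb E\,\mathrm{KL}(\mathrm{law}(v\mid Z)\,\|\,\gamma)$, there is $v^*\sim\gamma$, independent of $Z$, with $\mathbb E\|v-v^*\|^2\le2I$. In particular $\mathbb E\|\mathbb E[v\mid Z]\|^2\le2I$.

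**(F3)** If $\tau q\le q'$, then $\tau\,\mathrm{KL}(q)\le\mathrm{KL}(q')+\mathsf h(\tau)$, where $\mathsf h$ is the binary entropy. To see this, write $q'$ as a mixture in which $q$ has weight $\tau$, and bound the mutual information with the mixture label by $\mathsf h(\tau)$.

**(F4)** If $q$ has finite entropy and second moment, its optimal transport map $\mathcal T$ to $p^*$ is the gradient of a convex function. The almost-everywhere derivative satisfies $q=(p^*\circ\mathcal T)\det\nabla\mathcal T$, so $\mathbb E_q\ln\det\nabla\mathcal T=\mathrm{Ent}(q)-\mathrm{Ent}(p^*)$ [23].

## Appendix B Proofs for Sampling

Sections B.1–B.4 use the hypotheses of Proposition 1, and their constants do not depend on $\delta$. From (2),
$$\begin{gathered}Lh^2d\le\frac{\delta^4}{\ell^2},\qquad hB\le\frac{\delta^2}\ell,\qquad \frac{\ell^3h\Lambda}{\sqrt m}\le\delta^2,\\ \frac{\ell^3\Lambda}{mK}\le\delta^3,\qquad K(h^2\Lambda+h\beta)\le4\delta .\end{gathered}\tag{3}$$

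### B.1 Short Displacements

Smoothness gives $U(x-r)\le U(x)-\langle r,\nabla U(x)\rangle+L\|r\|^2/2$ for every $r\in\mathbb R^d$. Integrating $e^{-U(x-r)}$ shows that $\mathbb E_{p^*}e^{\langle r,\nabla U\rangle}\le e^{L\|r\|^2/2}$. Averaging over $r\sim\mathcal N(0,I/2L)$ yields
$$\mathbb E_{p^*}e^{\|\nabla U\|^2/4L}\le2^{d/2}.\tag{4}$$

**Lemma 1.** *Suppose that $(x,u)$ has divergence at most $H$ from $p^*\otimes\gamma$, and let $|s|\le h$. Then $\mathbb E\|\nabla U(x)\|^2\le4L(d+H)$ and*
$$|\mathbb EU(x+su)-\mathbb EU(x)|\le C\delta(H+1).$$
*Moreover, $(x+su,u)$ has divergence at most $H+C\delta(H+1)$ from $p^*\otimes\gamma$.*

*Proof.* The first bound follows from (F1) and (4). Similarly $\mathbb E\|u\|^2\le4(d+H)$. By Taylor's formula and (F2), the change in $\mathbb EU$ is at most
$$h\sqrt{8L(d+H)H}+2Lh^2(d+H)\le C\delta(H+1).$$
The map $(x,u)\mapsto(x+su,u)$ preserves volume, so the divergence changes by exactly the change in $\mathbb EU$. ∎

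### B.2 Analysis of a Kick

Consider a kick with input $(y,u)$, where $y=x+hu$ and $(x,u)$ has finite divergence from $p^*\otimes\gamma$. Call its output $u'$, and put $x'=y+hu'$.

Define the *equilibrium law* of $(y,\hat g,z,v)$ by drawing $x\sim p^*$ and $z,v\sim\gamma$ independently, and setting $y=x-hz$ and $\hat g=g(y)$. Let $H_\theta$ be the divergence from this law at time $\theta\in[0,\pi]$ of the kick. Then $H_0$ equals the divergence of $(x,u)$ from $p^*\otimes\gamma$. By data processing, the divergence of $(x',u')$ is at most $H_\pi$.

In expectations at time $\theta$, the pair $(a,\xi)$ denotes an extra draw made as at a Poisson event. Thus
$$a=h(\zeta-\hat\zeta+\Delta),\qquad\Delta=\nabla U(y+hz)-\nabla U(y),$$
where $\hat\zeta$ is the noise in $\hat g$ and $\zeta$ is fresh.

A collision occurs at rate $\lambda(S)=S\,\mathbf 1\{0<S\le\ell\}$ and reflects $(v,\xi)$ across the hyperplane orthogonal to $(a,1)$. This reflection preserves the standard Gaussian law, sends $S$ to $-S$, and fixes $S^\perp=\langle a,v\rangle-\|a\|^2\xi$. It therefore changes the sign of
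$$\Xi=\frac{S(|S|+S^\perp)}{1+\|a\|^2}\,\mathbf 1\{|S|\le\ell,\ |S^\perp|\le\ell\}.$$
Each collision moves $v$ by at most $\ell$. In particular, the second moments of $z$ and $v$ stay bounded during the kick.

**Lemma 2 (Entropy balance).** *The function $H_\theta$ is bounded, and there are numbers $\mathcal D_\theta\ge0$ such that, for all $\theta_1\le\pi$,*
$$H_{\theta_1}+\int_0^{\theta_1}\mathcal D_\theta\,d\theta\le H_0+\int_0^{\theta_1}\Big(\mathbb E|S|\mathbf 1\{|S|>\ell\}+h\beta\sqrt{2H_\theta}\Big)d\theta .\tag{5}$$
*For every square-integrable $\varphi=\varphi(y,\hat g,z,a)$, at time $\theta$,*
$$|\mathbb E[\varphi\,\Xi]|\le3\ell^{3/2}\|\varphi\|_2\sqrt{\mathcal D_\theta}.\tag{6}$$

*Proof.* Given $(y,\hat g)$, the flow preserves the Gaussian law $\mathcal N(-h\hat g,I)\otimes\gamma$ of $(z,v)$. Let $F$ be the conditional density of $(z,v)$ with respect to this law, and let $F'$ be its value after reflection. Write $\mathbb E_0$ for expectation when $(z,v)$ is drawn from this Gaussian law. Along the flow,
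$$\frac{dF}{d\theta}=\mathbb E_{a,\xi}\big[\lambda(-S)F'-\lambda(S)F\big].\tag{7}$$
Set $\mathcal D_\theta=\mathbb E_0\big[\lambda(S)(\sqrt{F'}-\sqrt F)^2\big]$. Reflection symmetry and the inequality $F\ln(F'/F)\le F'-F-(\sqrt{F'}-\sqrt F)^2$ give
$$\frac d{d\theta}\mathbb E_0[F\ln F]=\mathbb E_0\Big[\lambda(S)F\ln\frac{F'}F\Big]\le-\mathbb E\big[S\mathbf 1\{|S|\le\ell\}\big]-\mathcal D_\theta .$$
The rates in (7) are bounded, so this calculation is valid when the initial $F$ is bounded above and away from zero. Its integrated form extends to general $F$ by truncation, using $L^1$ continuity of the evolution and Fatou's lemma.

Up to a constant independent of $\theta$,
$$H_\theta=\mathbb E_0[F\ln F]+\mathbb E\big[U(y+hz)-h\langle\hat g,z\rangle\big].$$
The last term has derivative $\mathbb ES-h\,\mathbb E\langle\zeta,v\rangle$, which is bounded. Hence $H_\theta$ is bounded. Conditioning on $(y,\hat g,z)$ and using (F2) gives $|\mathbb E\langle\zeta,v\rangle|\le\beta\sqrt{2H_\theta}$. Adding the two derivatives proves (5).

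For (6), note that $\varphi$ is unchanged by reflection, so $\mathbb E[\varphi\Xi]=\frac12\mathbb E_0[\varphi\,\Xi\,(F-F')]$. We have $|\Xi|\le2\ell|S|\mathbf 1\{|S|\le\ell\}$, and by symmetry
$$\mathbb E_0\big[|S|\mathbf 1\{|S|\le\ell\}(\sqrt F-\sqrt{F'})^2\big]=2\mathcal D_\theta .$$
Factor $F-F'$ and apply Cauchy–Schwarz. The result is at most $\ell\sqrt{2\mathcal D_\theta}\sqrt{4\ell\,\mathbb E\varphi^2}$. ∎

**Lemma 3 (The cutoff is rarely active).** *Suppose that $H_0,H_\theta\le H$, and let $\mathcal B=\{|\langle a,v\rangle|>\ell/2\}\cup\{\|a\|>1\}$. At time $\theta$,*
$$\mathbb P(\mathcal B)+\mathbb E|S|\mathbf 1\{|S|>\ell\}\le Ch^2\Lambda(H+1),\tag{8}$$
$$\mathbb E\|z\|^2\mathbf 1\{Lh^2\|z\|^2>1\}\le8(H+1).\tag{9}$$

*Proof.* Let $Q=\|z\|^2+\|v\|^2$. At equilibrium, $\mathbb Ee^{(Q-4d)_+/4}\le1+2^de^{-d}\le2$. By (F1),
$$\mathbb E(Q-4d)_+\le4(H+1).\tag{10}$$
Since $1/(Lh^2)\ge8d$, this proves (9) and gives $\mathbb P(Lh^2Q>1)\le8Lh^2(H+1)$. Also $\|a\|\le2hB+Lh^2\|z\|$, so $\|a\|>1$ implies $Lh^2Q>1$.

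Call $X$ *negligible* if $\mathbb E(|X|-\ell/28)_+\le Ch^2\Lambda(H+1)$. This holds if $\mathbb EX^2\le Ch^2\Lambda(H+1)$. Since $e^{-\ell}\le h^2\Lambda$, it also holds if $X$ is conditionally a centered Gaussian of variance at most one. We split $\langle a,v\rangle$ into seven negligible terms.

*Change of gradient.* The term $h\langle\Delta,v\rangle$ has absolute value at most $Lh^2Q/2$, so it is negligible by (10).

*Fresh noise.* Apply (F2) to $v$ given $(y,\hat g,z)$, before drawing $\zeta$. Then $h\langle\zeta,v^*\rangle$ is conditionally Gaussian with variance at most $h^2B^2$. The term $h\langle\zeta,v-v^*\rangle$ has second moment at most $2h^2\sigma^2H$.

*Noise in $\hat g$.* Here $v$ depends on $\hat\zeta$, so we solve the equations of motion:
$$v_\theta=(u-h\hat g)\sin\theta+v_0\cos\theta+r,\qquad\|r\|\le\ell n,$$
where $n\sim\mathrm{Poisson}(\pi\ell)$ counts the events. By Lemma 1 and (F2), before drawing $\hat g$ and $v_0$ we can construct $u^*\sim\gamma$, independent of $y$, with
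$$\mathbb E\|u-u^*-h\nabla U(y)\|^2\le C(H+1).$$
Then $h\langle\hat\zeta,v_\theta\rangle$ is the sum of four terms:

- $h\langle\hat\zeta,u^*\sin\theta+v_0\cos\theta\rangle$, which is conditionally Gaussian with variance at most one.
- $h\langle\hat\zeta,u-u^*-h\nabla U(y)\rangle\sin\theta$, with second moment at most $Ch^2\sigma^2(H+1)$.
- $-h^2\|\hat\zeta\|^2\sin\theta$, of absolute value at most one.
- $h\langle\hat\zeta,r\rangle$, of absolute value at most $\delta^2n$. It is negligible because $\mathbb E(n-10\ell)_+\le e^{-\ell}$.

Summing gives $\mathbb E(|\langle a,v\rangle|-\ell/4)_+\le Ch^2\Lambda(H+1)$. Now (8) follows from Markov's inequality and
$$|S|\mathbf 1\{|S|>\ell\}\le2(|\langle a,v\rangle|-\ell/4)_++2(|\xi|-\ell/4)_+ .\qquad∎$$

**Lemma 4 (Mean impulse).** *Suppose that $\sup_\theta H_\theta\le H$, and put $D=\int_0^\pi\mathcal D_\theta\,d\theta$. For every square-integrable vector field $w=w(y)$,*
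$$\begin{aligned}\mathbb E\langle w,u'-u\rangle\le{}&-h\int_0^\pi\sin\theta\;\mathbb E\langle w,\nabla U(y+hz_\theta)\rangle\,d\theta\\&+Ch\|w\|_2\Big(\beta+\ell^2h\Lambda\sqrt{H+1}+\sqrt{\ell^3\Lambda D}\Big).\end{aligned}$$

*Proof.* We have $u'-u=z_\pi+z_0$. An impulse applied to $v$ at time $\theta$ contributes $\sin\theta$ times that impulse to this sum. Replacing the collisions by their compensator gives
$$\mathbb E\langle w,u'-u\rangle=-\int_0^\pi\sin\theta\;\mathbb E\big\langle w,\ h\hat g+a(1+\Xi+\eta)\big\rangle\,d\theta,$$
where
$$\eta=\mathbb E_\xi\Big[\frac{2S\lambda(S)}{1+\|a\|^2}-1-\Xi\Big].$$
Without the cutoffs at $\ell$, this expression would vanish. Indeed,
$$2S_+^2-S(|S|+S^\perp)=S(S-S^\perp)=(1+\|a\|^2)S\xi,\qquad\mathbb E_\xi[S\xi]=1 .$$
Outside $\mathcal B$ the cutoffs act only when $|\xi|>\ell/2$, so there $|\eta|\le Ce^{-\ell}$. Everywhere $|\eta|\le5\ell^2$. By (8), $\|\eta\|_2\le C\ell^2h\sqrt{\Lambda(H+1)}$.

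The term $h\hat g+a=h\,g(y+hz)$ gives the stated integral, with error at most $2h\beta\|w\|_2$. For the remaining terms, put $a''=h\Delta\,\mathbf 1\{Lh^2\|z\|^2>1\}$ and $a'=a-a''$. Since $w$ is determined before either $\hat\zeta$ or $\zeta$ is drawn,
$$\|\langle w,a'\rangle\|_2\le h(2\sigma+\sqrt L)\|w\|_2 .$$
By (9), $\|a''\|_2\le CLh^2\sqrt{H+1}$. Apply (6) to $\langle w,a'\rangle\Xi$. Apply Cauchy–Schwarz to $\langle w,a'\rangle\eta$ and to $\langle w,a''\rangle(\Xi+\eta)$, using $|\Xi+\eta|\le7\ell^2$. Integrating over $\theta$ proves the lemma. ∎

### B.3 Free Flight

The next lemma is the free-flight part of the transport argument of [18]. We prove it in the form we need.

**Lemma 5.** *Let $(X,V)$ have finite divergence from $p^*\otimes\gamma$, and let $q_s$ be the law of $X+sV$. Put $\Phi(s)=\frac12W_2^2(q_s,p^*)$ and $I(s)=\mathbb E\,\mathrm{KL}(\mathrm{law}(V\mid X+sV)\,\|\,\gamma)$. In the sense of distributions,*
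$$\Phi''(s)\le2I(s)-\mathrm{Ent}(q_s)+\mathrm{Ent}(p^*).\tag{11}$$

*Proof.* Free flight preserves volume, so $I(s)=M-\mathrm{Ent}(q_s)$, where
$$M=\mathrm{Ent}(\mathrm{law}(X,V))+\tfrac12\mathbb E\|V\|^2+\tfrac d2\ln2\pi .$$
The right side of (11) is thus $2M-3\,\mathrm{Ent}(q_s)+\mathrm{Ent}(p^*)$.

We first regularize. Condition $(X,V)$ on the ball of radius $n$, and add independent $\mathcal N(0,I/n)$ noise to $X$. As $n\to\infty$, the laws converge in $W_2$, so $\Phi_n\to\Phi$ locally uniformly. Also $\limsup M_n\le M$ and $\liminf\mathrm{Ent}(q_{s,n})\ge\mathrm{Ent}(q_s)$. These entropies are bounded below in terms of second moments. By Fatou's lemma, it suffices to prove (11) for a regularized law.

For such a law, $q_s$ is smooth and positive, and $\mathrm{Ent}(q_s)$ is continuous in $s$. Let $j_s(y)$ and $\Theta_s(y)$ be the conditional mean and covariance of $V$ given $X+sV=y$. They are smooth and bounded, with bounded spatial derivatives, and $\partial_sj$ grows at most linearly. The first two moments of the free transport equation give
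$$\partial_sq+\nabla\!\cdot(qj)=0,\qquad q\big(\partial_sj+(j\cdot\nabla)j\big)=-\nabla\!\cdot(q\Theta).$$

Fix $s_0$. Let $Y\sim q_{s_0}$, let $\mathcal T$ be the optimal map from $q_{s_0}$ to $p^*$, and let $\Psi_s$ be the flow of $j$ started at time $s_0$. Since $\Psi_s(Y)\sim q_s$, the $C^2$ function $\frac12\mathbb E\|\Psi_s(Y)-\mathcal T(Y)\|^2$ lies above $\Phi$ and touches it at $s_0$. Its second derivative there is
$$\mathbb E\|j\|^2-\int\big\langle y-\mathcal T(y),\nabla\!\cdot(q\Theta)\big\rangle dy\le\mathbb E\big[\|j\|^2+\operatorname{tr}\Theta-\operatorname{tr}(\Theta\nabla\mathcal T)\big].$$
We integrated by parts and dropped the singular part of the derivative of $\mathcal T$, which is positive semidefinite. There is no boundary term, because $\mathcal T\in L^2(q)$, $\Theta$ is bounded, and $\|\nabla\!\cdot(q\Theta)\|/q$ grows at most linearly.

Now $\operatorname{tr}(\Theta\nabla\mathcal T)\ge d+\ln\det\Theta+\ln\det\nabla\mathcal T$. Since Gaussians maximize entropy for a given covariance,
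$$\mathbb E\big[\|j\|^2+\operatorname{tr}\Theta-d-\ln\det\Theta\big]\le2I(s_0).$$
With (F4), the second derivative is at most the right side of (11). Subtracting a second antiderivative of that right side from $\Phi$ leaves a continuous function whose upper second symmetric derivative is everywhere nonpositive. Such a function is concave, which proves (11). ∎

### B.4 Proof of Proposition 1

Let $H=\mathrm{KL}(q)<\infty$.

**Entropy stays bounded.** Let $\bar H$ be the supremum of $H_\theta$ over all $K$ kicks, which is finite by Lemma 2. Summing (5) and using (8) and (3) gives $\bar H\le H+C\delta(\bar H+1)$. Hence
$$\bar H\le H+C\delta(H+1),\qquad\sum_{k=1}^KD_k\le2(H+1),\tag{12}$$
where $D_k$ is the dissipation in the $k$th kick.

Put $T=2hK$. For $t=2hk+s$ with $|s|\le h$, let $Y_t=x_k+su_k$, and call its law $q_t$. This path is continuous and passes through $y_k$ at time $t_k=(2k-1)h$. Let $I(t)$ be the conditional divergence from $\gamma$ of its velocity given $Y_t$. By Lemma 1 and the chain rule,
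$$\mathrm{KL}(q_t)+I(t)\le H+C\delta(H+1).\tag{13}$$

**The second-order inequality.** Let $\Phi(t)=\frac12W_2^2(q_t,p^*)$, let $\mathcal T_t$ be the optimal map, and put $w_t=Y_t-\mathcal T_t(Y_t)$. By (F2), $\|w_t\|_2^2\le C(H+1)/m$.

For all $t'$ we have $\Phi(t')\le\frac12\mathbb E\|Y_{t'}-\mathcal T_t(Y_t)\|^2$, with equality at $t'=t$. One-sided derivatives of $\Phi$ exist by Lemma 5, and this comparison gives
$$\Phi'(t_k+)-\Phi'(t_k-)\le\mathbb E\langle w_{t_k},u_k-u_{k-1}\rangle .$$
It also gives $\Phi'(0+)\le0$ and, by (F2), $\Phi'(T-)\ge\mathbb E\langle w_T,u_K\rangle\ge-C(H+1)/\sqrt m$. Integrating (11) between the kicks yields
$$-\frac{C(H+1)}{\sqrt m}\le\int_0^T\big(2I(t)-\mathrm{Ent}(q_t)+\mathrm{Ent}(p^*)\big)dt+\sum_{k=1}^K\mathbb E\langle w_{t_k},u_k-u_{k-1}\rangle .\tag{14}$$

**The kicks supply the potential energy.** Convexity and smoothness imply, for all $x,y,y'$,
$$\langle\nabla U(x),y-y'\rangle\ge U(y)-U(y')-\tfrac L2\|x-y\|^2 .$$
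Use this in Lemma 4 with $y=y_k$, $x=y_k+hz_\theta$ and $y'=\mathcal T_{t_k}(y_k)\sim p^*$. By (10), $Lh^2\mathbb E\|z_\theta\|^2\le C\delta(H+1)$. By (12) and (3), the error terms of Lemma 4, summed over $k$ and divided by $T$, are at most
$$C(H+1)\Big(\frac\beta{\sqrt m}+\frac{\ell^2h\Lambda}{\sqrt m}+\sqrt{\frac{\ell^3\Lambda}{mK}}\Big)\le C\delta(H+1).$$
Lemma 1 gives $|\mathbb EU(Y_t)-\mathbb EU(y_k)|\le C\delta(H+1)$ when $|t-t_k|\le h$. Since $\int_0^\pi\sin\theta\,d\theta=2$, the sum in (14) is at most
$$-\int_0^T\big(\mathbb EU(Y_t)-\mathbb E_{p^*}U\big)dt+C\delta(H+1)T .$$

We have $\mathrm{KL}(q_t)=\mathrm{Ent}(q_t)-\mathrm{Ent}(p^*)+\mathbb EU(Y_t)-\mathbb E_{p^*}U$ and $T\sqrt m\ge2/\delta$. So (14) becomes
$$\frac1T\int_0^T\mathrm{KL}(q_t)\,dt\le\frac2T\int_0^TI(t)\,dt+C\delta(H+1).$$
Eliminating $I(t)$ with (13), we obtain
$$\frac1T\int_0^T\mathrm{KL}(q_t)\,dt\le\frac23H+C\delta(H+1).\tag{15}$$

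**Restoration.** Put $\psi(Y,\omega)=\mathbb E[W_1\mid Y,\omega]\in[-\delta,\delta]$. By the Poisson generating function, a trial accepts with conditional probability $e^{-\delta-\psi}$. The accepted $\omega$ therefore has law proportional to $e^{-\psi}\gamma$, which is at most $e^{2\delta}\gamma$.

Gaussian convolution decreases $\mathrm{Ent}$, so $\mathrm{KL}(q_t*\mathcal N(0,s^2I))\le\mathrm{KL}(q_t)+Lh^2d/2$. By (F3), the output given $t$ has divergence at most $e^{2\delta}\mathrm{KL}(q_t)+C\sqrt\delta$. Average over $t$, use convexity of KL and (15), and take $\delta$ small. ∎

### B.5 Proof of Proposition 2

It suffices to show that each kick, and the restoration, makes an error of at most $Ce^{-\ell/8}$ when its input is at equilibrium.

**A kick.** In the notation of Lemma 2, the equilibrium density is $F_*\propto\exp(h\langle\hat g,z\rangle-U(y+hz))$, which does not depend on $v$. As the oracle is unbiased, its derivative along the flow is $-F_*\,\mathbb E_{a,\xi}S$. The right side of (7) at $F_*$ is $-F_*\,\mathbb E_{a,\xi}[S\mathbf 1\{|S|\le\ell\}]$.

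Duhamel's formula and $L^1$ contraction bound the total variation error by $\pi\,\mathbb E|S|\mathbf 1\{|S|>\ell\}$, evaluated at equilibrium. There, $S\sim\mathcal N(0,1+\|a\|^2)$ given $a$. Also $\|a\|\le1$ unless the Gaussian vector $z$ has $\|z\|^2>1/(Lh^2)\ge\ell^2d$. Since $\mathbb ES^2\le C$, the error is at most $Ce^{-\ell}$.

**Restoration.** Now $Y\sim p^**\mathcal N(0,s^2I)$. Put $\phi(Y,\omega)=U(Y+s\omega)-U(Y)$. If $\omega$ were drawn from $P_Y\propto e^{-\phi}\gamma$, the output would have law exactly $p^*$. The algorithm draws it from $\widetilde P_Y\propto e^{-\psi}\gamma$.

Let $(x,\omega)\sim p^*\otimes\gamma$ and $|r|\le h$. By convexity, the law of $(x+r\omega,\omega)$ has density at most $e^{r\langle\nabla U(x),\omega\rangle}$ with respect to $p^*\otimes\gamma$. By (3), (4) and Jensen's inequality, this density has second moment at most
$$\mathbb E_{p^*}e^{2h^2\|\nabla U\|^2}\le2 .\tag{16}$$
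The same estimates show that $W=s\langle g(x),\omega\rangle$ satisfies
$$\mathbb Ee^{\pm\ell W/\delta}\le\mathbb E\exp\big(\delta^2(\|\nabla U(x)\|^2+B^2)/G^2\big)\le C .$$
Hence $\|(|W|-\delta)_+\|_2\le Ce^{-\ell/2}$.

Before clipping, $W_1$ has conditional mean $\phi$. So (16) and Cauchy–Schwarz give $\mathbb E_{p^*\otimes\gamma}|\phi-\psi|\le Ce^{-\ell/2}$. The event $\mathcal E=\{|\phi-\psi|>e^{-\ell/4}\}$ thus has probability at most $Ce^{-\ell/4}$ under $p^*\otimes\gamma$.

With $\omega\sim P_Y$, the pair $(Y,\omega)$ has the law of $(x-s\omega,\omega)$. With $\omega\sim\widetilde P_Y$, its law is at most $e^{2\delta}\,\mathrm{law}(Y)\otimes\gamma$. By (16), both have densities of bounded $L^2$ norm, so both give $\mathcal E$ probability at most $Ce^{-\ell/8}$. Conditioning on the complement of $\mathcal E$ shows that
$$\|P_Y-\widetilde P_Y\|_{\rm TV}\le P_Y(\mathcal E)+\widetilde P_Y(\mathcal E)+2e^{-\ell/4}.$$
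Averaging over $Y$ completes the proof. ∎

### B.6 Proof of Theorem 2

We build a bounded oracle with small bias. Fix $\delta=\delta(\epsilon)$ so that the additive term in Proposition 1 is at most $\epsilon^2/16$, and set
$$B=36\sigma\sqrt d+\frac{8\sigma^2\sqrt d}{\delta^2\sqrt m}.$$

At a query point $x$, draw $n$ replies. Choose as center a reply that is within $6\sigma\sqrt d$ of more than half of them. Each reply is within $3\sigma\sqrt d$ of $\nabla U(x)$ with probability at least $8/9$. So, except with probability $e^{-cn}$, a center exists and is within $9\sigma\sqrt d$ of $\nabla U(x)$. Then draw fresh replies until one is within $B/2$ of the center, and return it. Stop after $n$ attempts.

Given such a center, a rejection implies $\|\zeta\|>B/4$, which has probability at most $16\sigma^2d/B^2\le1/2$. The accepted noise satisfies $\|\zeta\|\le B$ and $\mathbb E\zeta\zeta^\top\preceq2\sigma^2I$. Cauchy–Schwarz in each direction bounds its mean by
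$$\|\mathbb E\zeta\|\le8\sigma^2\sqrt d/B\le\delta^2\sqrt m .$$

Thus $2n$ queries simulate, up to total variation $2e^{-cn}$, an oracle to which Proposition 1 applies. Logarithmically many rounds bring the divergence below $\epsilon^2/2$, and hence the total variation error below $\epsilon/2$. A logarithmic $n$ keeps the total simulation error below $\epsilon/2$. The cost is $\widetilde O(K)=\widetilde O(\kappa+\sqrt{\kappa d}+\nu\sqrt d)$. ∎

## Appendix C Proofs of the Lower Bounds

Rescale so that $m=1$ and $\sigma\ge1$. In every construction the oracle returns $x-Z$, where $Z$ is an independent draw with mean $\mu$. The algorithm therefore observes $n$ independent copies of $Z$, wherever it queries. Call its output $X$.

### C.1 Proof of Theorem 3(a)

Let $k=\lfloor B^2/\sigma^2\rfloor$ and $b=3\sqrt{\epsilon/k}\le1/4$. Give the first $k$ coordinates of $\mu$ independent uniform values $\pm b$. Let the corresponding coordinates of $Z$ be independent, with values $\pm\sigma/2$ and means $\mu_i$. All other coordinates are zero. This oracle satisfies (1).

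Changing one sign of $\mu$ changes the law of the observations by at most $Cnb^2/\sigma^2$ in KL divergence. If $n\le c\sigma^2/b^2$, each sign is therefore guessed wrongly with probability at least $1/4$. The expected excess is then at least $kb^2/8>\epsilon$. ∎

### C.2 Proof of Theorem 3(b)

First use the preceding oracle with one coordinate and $b=1/4$. The two targets are more than $0.19$ apart in total variation, so the two laws of the observations must be at least $0.09$ apart. Pinsker's inequality gives $n\ge c\sigma^2$.

It remains to prove $n\ge cB$. Let $k=\lfloor B^2/4\sigma^2\rfloor\le d/4$. If $k\le\sigma^2$, or if $k$ is below a large constant, then $B\le C\sigma^2$ and we are done. Otherwise, suppose that a sampler succeeds with $n\le c_0\sigma\sqrt k$ queries, where $c_0$ is small. In particular $n\le c_0k$.

Work in the first $2k$ coordinates. Let $P$ project onto a uniformly random $k$-dimensional subspace, and let $P^\perp$ project onto its complement in $\mathbb R^{2k}$. Draw $\mu\sim\mathcal N(0,P)$, and let $Z\sim\mathcal N(\mu,\sigma^2P)$. Conditioning on $\|\mu\|\le2\sqrt k$, and on $\|Z-\mu\|\le2\sigma\sqrt k$ at each query, gives admissible instances with unbiased noise. This changes the experiment by at most $(n+1)e^{-k/2}$ in total variation, so we may analyze the Gaussian version.

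Given $P$ and the observations,
$$\mu\sim\mathcal N(\hat\mu,\tau^2P),\qquad\hat\mu=\frac{\sum_iZ_i}{n+\sigma^2},\qquad\tau^2=\frac{\sigma^2}{n+\s\sigma^2}.$$
By rotation invariance, given the observations, the range of $P$ is uniform among the $k$-dimensional subspaces that contain them.

Put $w=X-\hat\mu$, which is fixed given the observations and the algorithm's randomness. Consider its component orthogonal to the observations. If this component is nonzero, the squared norms of its images under $P$ and $P^\perp$ have ratio distributed as $\chi^2_{k-n}/\chi^2_k$, with independent numerator and denominator. Hence, with probability at least $0.95$,
$$\|Pw\|^2\ge\big(1-n/k-C/\sqrt k\big)\|P^\perp w\|^2 .$$
Given $P$ and $w$, the Gaussian law of $\mu-\hat\mu$ gives, with probability at least $0.95$,
$$\|P(X-\mu)\|^2\ge\|Pw\|^2-C\|Pw\|+\tau^2k/2 .$$
Finally, $X$ is close in law to $\mathcal N(\mu,I)$, and $P^\perp w=P^\perp(X-\mu)$. So with probability at least $0.8$,
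$$\|P(X-\mu)\|^2\le k+C\sqrt k,\qquad\|P^\perp w\|^2\ge k-C\sqrt k .$$

These three events intersect. Together they imply $\tau^2k/2\le n+C\sqrt k$, and therefore
$$\sigma^2k\le2(n+\sigma^2)(n+C\sqrt k)\le C\sigma^2k\big(c_0+k^{-1/2}\big).$$
This is false for small $c_0$ and large $k$. ∎

### C.3 Proof of Theorem 3(c)

Let $\mu=s/\sqrt d$, with $s$ uniform on $\{\pm1\}^d$. With probability $\sigma^{-2}$, let $Z=\sigma^2\sqrt d\,s_ie_i$ for a uniform index $i$. Otherwise let $Z=0$. Then $\mathbb EZ=\mu$ and $\mathbb EZZ^\top=\sigma^2I$. The set $J$ of revealed indices has $\mathbb E|J|\le n/\sigma^2$, and the other signs remain independent and uniform.

For $M=C\sqrt{\ln2d}$, the target gives probability at least $0.68$ to the event
$$\langle x,\mu\rangle\ge1/2,\qquad\|x\|_\infty\le M .$$
The output must therefore satisfy it with probability at least $0.63$.

By symmetry, the unrevealed coordinates make a positive contribution to $\langle X,\mu\rangle$ with probability at most $1/2$. So $M|J|/\sqrt d\ge1/2$ with probability at least $0.13$. Markov's inequality gives $n\ge c\sigma^2\sqrt d/M$. ∎

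## Appendix D Proof of Corollary 1

The proximal sampler [24] alternates two steps. It draws $y\sim\mathcal N(x,I/2L)$, and then draws $x$ from the density proportional to $\exp(-U(x)-L\|x-y\|^2)$. By [25, Theorem 3], each exact iteration multiplies the divergence from $p^*$ by at most $(1+\rho_U/2L)^{-2}$.

From $\mathcal N(0,I/L)$, the log-Sobolev inequality bounds the initial divergence by $H=C(D_0^2+Ld)/\rho_U$. So $n=\widetilde O(L/\rho_U)$ exact iterations give total variation error $\epsilon/3$.

Each conditional potential is $L$-strongly convex and $3L$-smooth, and inherits an oracle satisfying (1). Apply Theorem 1 to it, with origin $y$ and accuracy $\epsilon/(3n)$. This requires a bound on $\|\nabla U(y)\|$.

Inequality (4) used only smoothness, so along the exact chain $\mathbb E\|\nabla U(y)\|^2\le CL(d+H)$. By Markov's inequality, all $n$ of these squared norms are at most $CnL(d+H)/\epsilon$, except with probability $\epsilon/3$. Coupling the exact and simulated chains gives total error at most $\epsilon$. The number of queries is $n\cdot\widetilde O(\sqrt d+B/\sqrt L+\sigma^2/L)$. ∎
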